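\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Attainable sets of finite state forward-backward stochastic difference systems with a finite control domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We ask which initial values $Y_0$ a finite state forward-backward stochastic difference system (FBS$\Delta$S) can attain when the control takes finitely many values. Without noise they may form a Cantor set. We assume that the adjoint process passes from each node to at least two successors and that the control has a nondegenerate effect on the Hamiltonian. For linear systems of any dimension with exponentially decaying adjoint, the attainable set then nearly fills a bounded number of convex bodies. For scalar nonlinear fully coupled systems with monotone $C^{1,1}$ coefficients, it fills a bounded number of intervals up to an error exponentially small in the horizon. For criteria depending on $Y_0$ only, we deduce weak forms of the maximum principle outside a bounded number of nodes. For a discounted expectation with i.i.d. noise, the error away from finitely many points is superexponentially small exactly when the discount factor or a transition probability is transcendental.

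\textbf{Keywords}: forward-backward stochastic difference equations; finite control domain; attainable set; monotone condition; maximum principle

\section{Introduction}

The maximum principle rests on convexity. In continuous time the convexity can often be obtained from Lyapunov's theorem on atomless vector measures \cite{lya}, while in discrete time it is usually assumed. Ji and Liu \cite{jl} carried Peng's maximum principle for forward-backward systems \cite{peng} over to the finite state framework of Cohen and Elliott \cite{ce}. They treated partially coupled systems and scalar fully coupled monotone systems, with a convex control domain. More recently, Chen and Zhang \cite{cz} obtained a maximum principle on an infinite horizon, and Zuo \cite{zuo} gave controllability criteria for linear backward systems with unconstrained controls.

Digital control is one of the motivations given in \cite{jl}, and a digital actuator has finitely many positions. We therefore take a finite control domain $U$ and study the set $\cR_T$ of initial values $Y_0$, that is, of prices or recursive utilities, which can be attained with horizon $T$.

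Without noise the answer is delicate. The sums $\sum_tF^tu_t$ with a contraction $F$ form a self-affine set, which is null when $|U||\det F|<1$. Interior points are obtained when the contraction is weak \cite{hs}; see also \cite{bmp,cp} for quantized control systems. Likewise, the payoff set of a repeated game is convex for discount factors near one \cite{sorin}. Atomless noise gives convexity at every discount rate \cite{fp}, but finite state noise is purely atomic. For linear systems the Shapley--Folkman lemma \cite{starr} rounds a relaxed control at all but $\dim Y$ nodes. These nodes depend on the target and may lie in the first period, so the rounding error need not decrease with $T$. To our knowledge, $\cR_T$ has not been described for FBS$\Delta$Ss.

We show that branching of the adjoint process can replace both atomless noise and weak contraction. Suppose that the adjoint passes from each node to at least two successors, and that the control has a nondegenerate effect on the Hamiltonian. Below, $C$ and $\theta<1$ do not depend on $T$.

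The first result concerns linear systems of any dimension with exponentially decaying adjoint. Outside a bounded set of nodes, chosen independently of the target, every relaxed control whose weights are bounded below can be replaced by a $U$-valued one with an error $C\theta^T$ in $Y_0$ (Theorem \ref{thm:lin}). This gives an approximate maximum principle under constraints on $Y_0$ (Theorem \ref{thm:mp1}). The second result concerns scalar nonlinear fully coupled systems with monotone $C^{1,1}$ coefficients. The number of gaps of $\cR_T$ longer than $C\theta^T$ is bounded independently of $T$ (Theorem \ref{thm:main}). Both results can fail if the adjoint passes to only one successor. We do not treat nonlinear systems of higher dimension. The third result concerns a discounted expectation with i.i.d. noise, for which the size of the short gaps depends on whether the data are algebraic (Theorem \ref{thm:arith}).

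For a scalar linear equation, the finiteness of the number of gaps follows easily from Kakeya's criterion \cite{kak}. There are two difficulties beyond that case. In higher dimension, different directions contract at different rates along different paths, so the nodes cannot be ordered by size. We select the exceptional nodes by a determinant argument and then show by a local limit theorem that a random control can attain its mean. This use of a local limit theorem comes from Kuperberg, Lovett and Peled \cite{klp}.

In the nonlinear case, $Y_0$ is not a sum over nodes, and through the coupling a decision changes the state on all branches. We show that boundedly many late decisions on distinct branches act almost additively, and we examine the smallest change of control that crosses a gap. The underlying principle, that a sum of sufficiently many Cantor sets of positive thickness contains an interval, is known from \cite{ast,fw}.

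Section 2 sets up the model. Section 3 treats linear systems and Section 4 nonlinear fully coupled systems. Section 5 is devoted to the short gaps.

\section{Preliminaries and model formulation}

Let $W$ be a process with $d\ge2$ states and deterministic $W_0$, and let $\{\cF_t\}_{t=0}^T$ be its filtration. The atoms of $\cF_t$ are the \emph{nodes} of time $t$. They form a tree, and $\mu\succeq\nu$ means that $\mu$ equals $\nu$ or lies below it. The transition probabilities may depend on the past and are all at least $\pi_0>0$.

Choose an adapted $\R^{d-1}$-valued process $\xi$ with $\E[\xi_{t+1}|\cF_t]=0$ and $\E[\xi_{t+1}\xi_{t+1}^*|\cF_t]=I$. Every martingale difference is uniquely of the form $Z_t\xi_{t+1}$. Our $Z_t$ and the variable $Z_t\widetilde I$ of \cite{jl} differ by an adapted linear change of coordinates that is bounded together with its inverse. With $\lambda=(X,Y,Z)$ and $Y\in\R^n$, the controlled system is
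\begin{equation}\label{state}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b(t,\lambda_t,u_t)+\sigma(t,\lambda_t,u_t)\xi_{t+1},\\
\Delta Y_t&=&-f(t+1,\lambda_{t+1},u_{t+1})+Z_t\xi_{t+1},\\
X_0&=&x_0,\qquad Y_T=y_T,\qquad Z_T=0,
\end{array}\right.
\end{equation}
where $\Delta X_t=X_{t+1}-X_t$ and the coefficients are adapted. We put $f(0,\cdot)=0$, $b(T,\cdot)=0$, $\sigma(T,\cdot)=0$ and $A=(-f,b,\sigma)$. The system is \emph{partially coupled} if $b$ and $\sigma$ do not depend on $(y,z)$.

The set $U$ is finite. An \emph{ordinary control} assigns a point of $U$ to each node. A \emph{relaxed control} assigns a probability on $U$, with respect to which $A$ is averaged. We study
\[
\cR_T=\{Y_0(u):u\text{ is an ordinary control}\}.
\]

\begin{assumption}\label{as:reg}
$A$ is differentiable in $\lambda$, its derivative is bounded by $L$ and $L$-Lipschitz in $\lambda$, and $|A(t,\lambda,v)-A(t,\lambda,v')|\le L$ for $v,v'\in U$.
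\end{assumption}

For fully coupled systems we also impose the monotone condition.

\begin{assumption}\label{as:mon}
$X$ and $Y$ have the same dimension and, for some $\alpha>0$,
\[
\langle A(t,\lambda,v)-A(t,\lambda',v),\lambda-\lambda'\rangle\le-\alpha|\lambda-\lambda'|^2 .
\]
At $t=0$ this is required only when $x=x'$, and at $t=T$ only when $(y,z)=(y',z')$.
\end{assumption}

Constants depend only on the dimensions, $\pi_0$, $|U|$ and the constants in the assumptions, unless a further dependence is indicated. They never depend on $T$.

We may start (\ref{state}) at any node $\nu$ with $X_\nu=x$. Let $V_\nu(x;u)$ be the resulting value of $Y+f$ at $\nu$. At the root this is $Y_0$. The Hamiltonian is
\[
H=\langle b,p\rangle+\langle\sigma,q\rangle-\langle f,k\rangle ,
\]
and the \emph{adjoint started at $\nu$ from $\eta\in\R^n$} solves, along the given trajectory,
\begin{equation}\label{adj}
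\left\{
\begin{array}{rcl}
\Delta k_t&=&-H_y(t)-H_z(t)\xi_{t+1},\\
\Delta p_t&=&-H_x(t+1)+q_t\xi_{t+1},\\
k_\nu&=&\eta,\qquad p_T=0,\qquad q_T=0 .
\end{array}\right.
\end{equation}
At the root, with $\eta=\nabla\gamma(Y_0)$, this is the adjoint equation of \cite{jl} for the cost $\gamma(Y_0)$, the cost gradient being moved into the initial condition. We write $H(\mu,v)$ for the Hamiltonian at the node $\mu$ with the control replaced by $v$, and $\osc H(\mu)=\max_vH(\mu,v)-\min_vH(\mu,v)$.

Consider a first variation of $x$ and of the coefficients, and let $\delta H$ be the variation of $H$ due to the coefficients alone. By (\ref{state}) and (\ref{adj}), the quantity $S_t=\langle k_t,\delta V_t\rangle+\langle p_t+H_x(t),\delta X_t\rangle$ satisfies $\E[S_{t+1}|\cF_t]=S_t+\delta H(t)$, with $S_{T+1}=0$. This gives the dual relation
\begin{equation}\label{dual}
\langle\eta,\delta V_\nu\rangle=-\langle p_\nu+H_x(\nu),\delta x\rangle-\sum_{\mu\succeq\nu}P(\mu|\nu)\,\delta H(\mu).
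\end{equation}

Let $\|\cdot\|_j$ be the $L^2(P(\cdot|\nu))$ norm on the nodes $j$ steps below $\nu$. The next lemma combines the product rule of \cite{jl} with exponential weights.

\begin{lemma}\label{lem:decay}
Let Assumptions \ref{as:reg} and \ref{as:mon} hold, and let $\lambda$ be a solution started at $\nu$ from $x$ under a relaxed control. Let $\lambda'$ solve a system with any coefficients $A'$ and the same $y_T$, started from $x'$. Put $e=A(\lambda')-A'(\lambda')$. There are $C$ and $\theta\in(0,1)$ such that
\[
\|\lambda-\lambda'\|_j\le C\theta^j|x-x'|+C\sum_{i}\theta^{|i-j|}\|e\|_i .
\]
\end{lemma}

\begin{proof}
Put $a_i=\|\lambda-\lambda'\|_i$. Let $\psi_i$ be the mean of $\langle X-X',V-V'\rangle$ at $i$ steps below $\nu$, and let $\psi_i=0$ beyond the horizon. By (\ref{state}), $\psi_{i+1}-\psi_i$ is the mean of $\langle A(\lambda)-A'(\lambda'),\lambda-\lambda'\rangle$. Hence
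\begin{equation}\label{psi}
\psi_i-\psi_{i+1}\ge\alpha a_i^2-a_i\|e\|_i ,
\end{equation}
except that at the root the right side has a further term $-(\alpha+L)|x-x'|a_0$. Moreover,
\[
|\psi_i|\le a_i\big((1+L)a_i+\|e\|_i\big),\qquad|\psi_0|\le|x-x'|\big((1+L)a_0+\|e\|_0\big).
\]
Choose $\theta$ with $(\theta^{-2}-1)(1+L)\le\alpha/2$ and put $\omega_i=\theta^{2|i-j|}$, so that $|\omega_i-\omega_{i-1}|\le(\theta^{-2}-1)\omega_i$. Multiply (\ref{psi}) by $\omega_i$, sum by parts and apply Young's inequality. We obtain $\sum\omega_ia_i^2\le C\omega_0|x-x'|^2+C\sum\omega_i\|e\|_i^2$, which implies the claim.
\end{proof}

The lemma also yields unique solvability. Indeed, given adapted values $a$ in place of $A$, the system (\ref{state}) has a unique solution $\lambda(a)$. The continuous map $a\mapsto a-A(\lambda(a))$ of a Euclidean space into itself is injective with a Lipschitz inverse, and so it is onto by invariance of domain.

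The process $(k,-p,-q)$ solves a linear system of the form (\ref{state}) which is monotone with the same $\alpha$. Thus Lemma \ref{lem:decay} applies to adjoints. Together with (\ref{psi}) it gives
\begin{equation}\label{bounds}
\|(k,p,q)\|_j\le C\theta^j|k_\nu|,\qquad \alpha\le\partial_xV_\nu\le C,
\end{equation}
where the second statement is for $n=1$ and nodes other than the root.

\section{Attainable sets of linear FBS$\Delta$Ss}

In this section $A(t,\lambda,v)=A^0(t)\lambda+A^1(t,v)$ satisfies Assumption \ref{as:reg}, and the system is either partially coupled or monotone. The adjoint does not depend on the control.

\begin{assumption}\label{as:lin}
There are $C,c>0$, $\theta\in(0,1)$ and $n_0$ such that the adjoint started at the root from any $\eta$ has the following properties at every node $\nu$.
\begin{enumerate}
\item[(i)] The conditional mean of $|(k,p,q)|$ at $j\ge0$ steps below $\nu$ is at most $C\theta^j|k_\nu|$.
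\item[(ii)] If $\nu$ is not terminal, then $|k|\ge c|k_\nu|$ at two of its successors.
\item[(iii)] If the time of $\nu$ is at most $T-n_0$, then $\osc H(\mu)\ge c|k_\nu|$ for some $\mu\succeq\nu$ at most $n_0$ steps below $\nu$.
\end{enumerate}
\end{assumption}

For monotone systems, (i) follows from (\ref{bounds}). Condition (iii) is a rank condition; see Remark \ref{rem:kalman}.

Define matrices $\Phi_\nu$ by $\Phi_\nu\eta=P(\nu)k_\nu$. By (\ref{dual}) there are vectors $y^\circ$ and $\phi_\nu(v)$ such that
\begin{equation}\label{sum}
Y_0(u)=y^\circ+\sum_\nu\phi_\nu(u_\nu),\qquad
\langle\eta,\phi_\nu(v)-\phi_\nu(v')\rangle=-P(\nu)[H(\nu,v)-H(\nu,v')].
\end{equation}
We attach an infinite binary tree of \emph{auxiliary} nodes to each terminal node. An auxiliary node $\mu$ with predecessor $\nu$ has $\Phi_\mu=\frac\theta2\Phi_\nu$, the control set $\{0,e_1,\dots,e_n\}\subset\R^n$, and $\phi_\mu(v)=\Phi_\mu^*v$. The auxiliary nodes together contribute at most $C\theta^T$ to the sum in (\ref{sum}).

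Let $o_\nu(\eta)$ be the oscillation of $\langle\eta,\phi_\nu(\cdot)\rangle$. There are $c_1\in(0,\frac12]$ and $c_2>0$ such that, at every node $\nu$ of the extended tree,
\begin{enumerate}
\item[(a)] $o_\nu(\eta)\le C|\Phi_\nu\eta|$, and the sum of $|\Phi_\mu\eta|$ over the nodes $j$ steps below $\nu$ is at most $C\theta^j|\Phi_\nu\eta|$;
\item[(b)] two successors $\mu$ satisfy $|\Phi_\mu\eta|\ge c_1|\Phi_\nu\eta|$;
\item[(c)] some $\mu\succeq\nu$ satisfies $o_\mu(\eta)\ge c_2|\Phi_\nu\eta|$.
\end{enumerate}
For nodes within $n_0$ steps of the horizon, (c) is obtained by following (b) to an auxiliary node.

Call a finite set $\cE$ of nodes \emph{initial} if it contains the predecessors of its members. Its complement is a disjoint union of subtrees, whose roots form the set $\partial\cE$. Put
\[
M=\sum_{\nu\notin\cE}\Phi_\nu^*\Phi_\nu,\qquad|\eta|_M^2=\eta^*M\eta .
\]
By (a),
\begin{equation}\label{front}
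|\eta|_M^2\le C\sum_{\nu\in\partial\cE}|\Phi_\nu\eta|^2 .
\end{equation}

\begin{lemma}\label{lem:E}
For every $N\ge2$ there is an initial set $\cE$ with at most $N$ nodes such that $M>0$ and
\[
|\Phi_\mu\eta|^2\le C\frac{\log N}{N}\,|\eta|_M^2\qquad\text{for all }\mu\notin\cE,\ \eta\in\R^n .
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor\log_2N\rfloor+1$. By (b), for each $\eta$ more than $N$ nodes of time $j$ satisfy $|\Phi_\nu\eta|\ge c_1^j|\eta|$. Hence $c_1^{2j}I\le M\le CI$ whenever $|\cE|\le N$.

Start from the empty set and add $N$ nodes, each time choosing the node of $\partial\cE$ with the largest value of $\kappa_\nu=\operatorname{tr}(M^{-1}\Phi_\nu^*\Phi_\nu)$. Such a step lowers $\log\det M$ by at least $\kappa_\nu$, because $\det(I-Q)\le e^{-\operatorname{tr}Q}$ for $0\le Q\le I$. The total decrease is at most $C\log N$. So at some stage $\kappa_\nu\le CN^{-1}\log N$ for all $\nu\in\partial\cE$. Since $|\Phi_\nu\eta|^2\le\kappa_\nu|\eta|_M^2$, the claim holds on $\partial\cE$, and (a) extends it to the nodes below.
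\end{proof}

Fix $\delta\in(0,1)$. Let $u_\nu$, $\nu\notin\cE$, be independent random control values. At original nodes each value has probability at least $\delta/|U|$, and at auxiliary nodes the law is uniform. Denote the expectation over these choices by $\mathbf E$ and put
\[
S=\sum_{\nu\notin\cE}\big(\phi_\nu(u_\nu)-\mathbf E\phi_\nu(u_\nu)\big).
\]

\begin{lemma}\label{lem:fourier}
With $s=\log2/\log(1/c_1)\in(0,1]$, we have
\[
|\mathbf Ee^{i\langle\eta,S\rangle}|\le\exp\big(-c_\delta\min\{|\eta|_M^2,|\eta|_M^s\}\big).
\]
The covariance $\Sigma$ of $S$ satisfies $c_\delta M\le\Sigma\le CM$.
\end{lemma}

\begin{proof}
The variance of $\langle\eta,\phi_\mu(u_\mu)\rangle$ lies between $c_\delta o_\mu(\eta)^2$ and $o_\mu(\eta)^2$. So the second statement follows from (a), (c) and (\ref{front}).

If $o_\mu(\eta)\le1$, the squared modulus of the factor of the characteristic function belonging to $\mu$ is at most $1-c_\delta(1-\cos o_\mu(\eta))$. After adjusting $c_\delta$, the modulus is at most $\exp(-c_\delta o_\mu(\eta)^2)$. By (a) there is $r_0\in(0,1)$ such that $|\Phi_\nu\eta|\le r_0$ implies $o_\mu(\eta)\le1$ for all $\mu\succeq\nu$. By (c), the subtree of such a node $\nu$ contributes a factor of modulus at most $\exp(-c_\delta|\Phi_\nu\eta|^2)$.

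Now let $\nu\in\partial\cE$ and $x=|\Phi_\nu\eta|>r_0$. Follow the binary tree given by (b), and stop each branch when $|\Phi_\mu\eta|\le r_0$ for the first time. By (a) every branch stops. A branch stopping after $j$ steps has $c_1^jx\le r_0$, that is, $2^j\ge(x/r_0)^s$. Hence there are at least $x^s$ stopping nodes. Their subtrees are disjoint and they satisfy $|\Phi_\mu\eta|\ge c_1r_0$. So the subtree of $\nu$ contributes at most $\exp(-c_\delta x^s)$.

Finally multiply over $\nu\in\partial\cE$, and use (\ref{front}) and the subadditivity of $t\mapsto\min\{t,t^{s/2}\}$.
\end{proof}

For an ordinary control $u$, let $\cC(u)$ be the set of values $Y_0$ of the relaxed controls which equal $u$ on $\cE$ and give every point of $U$ weight at least $\delta/|U|$ elsewhere. It is a copy, scaled by $1-\delta$, of the convex hull of the values attainable with the given decisions on $\cE$. Its distance from $Y_0(u)$ is at most $C\delta$.

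\begin{theorem}\label{thm:lin}
Let Assumption \ref{as:lin} hold. There is $C_0$ with the following property. For each $\delta\in(0,1)$ there is an initial set $\cE$ of at most $N(\delta)$ nodes such that, for every ordinary control $u$ and every $y\in\cC(u)$, some ordinary control $u'$ with $u'=u$ on $\cE$ satisfies
\[
|Y_0(u')-y|\le C_0\theta^T .
\]
For $T\ge T(\delta)$, each $\cC(u)$ contains a ball of radius $r(\delta)>0$.
\end{theorem}

\begin{proof}
Take $\cE$ from Lemma \ref{lem:E}, with $N$ to be chosen. Sample the controls outside $\cE$ from a relaxed control that yields $y$. The vector $\Sigma^{-1/2}S$ has identity covariance. By (a) and the two lemmas, its independent centered summands are bounded by $C_\delta(N^{-1}\log N)^{1/2}$. As $N\to\infty$, its characteristic function therefore tends to $e^{-|\zeta|^2/2}$, uniformly for bounded $\zeta$ and uniformly in the system and the relaxed control.

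By Lemma \ref{lem:fourier}, this characteristic function is dominated by the integrable function $\exp(-c_\delta\min\{|\zeta|^2,|\zeta|^s\})$. Fourier inversion shows that $\Sigma^{-1/2}S$ has a continuous density, which is positive at $0$ for a sufficiently large $N=N(\delta)$. The set of possible values of $S$ is compact, being a continuous image of a product of finite sets. Hence $S=0$ for some choice of the control values. Discarding the auxiliary nodes, also from $\cE$, gives $u'$.

The width of $\cC(u)$ in a unit direction $\eta$ is $(1-\delta)\sum_{\nu\notin\cE}P(\nu)\osc H(\nu)$. By the first paragraph of the proof of Lemma \ref{lem:E} and by (iii), for large $T$ it is bounded below by a positive constant depending on $\delta$. By John's ellipsoid theorem, a compact convex set whose widths are all at least $w$ contains a ball of radius $w/(2n)$.
\end{proof}

We obtain a maximum principle for problems with constraints on $Y_0$.

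\begin{theorem}\label{thm:mp1}
In the setting of Theorem \ref{thm:lin}, let $\tau\ge C_0\theta^T$. Suppose that $\bar u$ minimizes the first component $Y_0^1$ among the ordinary controls with $|Y_0^i-y^i|\le\tau$ for $i=2,\dots,n$. Then there is a unit vector $\eta$ with $\eta^1\ge0$ whose adjoint satisfies
\[
\sum_{\nu\notin\cE}P(\nu)\Big[\max_{v\in U}H(\nu,v)-H(\nu,\bar u_\nu)\Big]\le\delta\sum_{\nu\notin\cE}P(\nu)\osc H(\nu)+(n+1)\tau .
\]
For $T\ge T(\delta)$, the sum on the right is at least $2r(\delta)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lin} and optimality, $\cC(\bar u)$ does not meet the half-line
\[
\{(t,y^2,\dots,y^n):t\le Y_0^1(\bar u)-2\tau\},
\]
whose endpoint is within $(n+1)\tau$ of $Y_0(\bar u)$. Separation gives a unit vector $\eta$ with $\eta^1\ge0$ such that $\langle\eta,Y_0(\bar u)-y'\rangle\le(n+1)\tau$ for all $y'\in\cC(\bar u)$. Choose $y'$ by putting, outside $\cE$, weight $1-\delta$ on a maximizer of $H$ and spreading the remaining weight uniformly. The inequality then follows from (\ref{sum}). The last statement follows from the formula for the width.
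\end{proof}

\begin{remark}\label{rem:kalman}
With i.i.d. noise and $U\subset\R^r$, a linear backward equation with constant coefficients reads $V_\nu=\sum_{i=1}^dF_iV_{\nu i}+Bu_\nu$ for $0<t<T$, where $\nu i$ are the successors of $\nu$. Suppose that $\sum|F_i|<1$ and that two of the $F_i$ are invertible. Then Assumption \ref{as:lin} holds as soon as the vectors $F_{i_1}\cdots F_{i_j}B(v-v')$, with $0\le j<n$ and $v,v'\in U$, span $\R^n$. This Kalman condition is necessary for interior points even with relaxed controls. The matrices $F_i$ may be arbitrarily small, and $U$ may have only two points.
\end{remark}

\section{Attainable sets of nonlinear fully coupled FBS$\Delta$Ss}

In this section $X$ and $Y$ are scalar, and Assumptions \ref{as:reg} and \ref{as:mon} hold. Adjoints start from $\eta=1$ unless stated otherwise, and $\theta$ is the constant of Lemma \ref{lem:decay}. A \emph{binary subtree} consists of the root and, recursively, two successors of each of its nonterminal nodes.

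\begin{assumption}\label{as:branch}
There are a binary subtree $\B$, a constant $c\in(0,1]$ and points $v_\nu,v_\nu'\in U$ with the following property. For every $\nu\in\B$, every $x$ and every relaxed control, the adjoint started at $\nu$ satisfies
\begin{enumerate}
\item[(i)] $|k|\ge c$ at the successors of $\nu$ in $\B$;
\item[(ii)] $|H(\nu,v_\nu)-H(\nu,v_\nu')|\ge c$, unless $\nu$ is the root.
\end{enumerate}
\end{assumption}

This assumption is in force throughout the section. Remark \ref{rem:ex} gives explicit coefficients for which it holds. We begin with a continuity estimate that is uniform in $T$.

\begin{lemma}\label{lem:holder}
There is $\beta\in(0,1)$ such that the following holds. Let two relaxed controls agree at the nodes fewer than $h$ steps below $\nu$, and start the system at $\nu$ from $x$ and $x'$ respectively. Then the two values of $\partial_xV_\nu$, and the two adjoints at $\nu$ and at its successors, differ by at most $C(|x-x'|+\theta^h)^\beta$.
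\end{lemma}

\begin{proof}
Put $r=|x-x'|+\theta^h$ and $\Lambda=\theta^{-1}\pi_0^{-1/2}$. Lemma \ref{lem:decay} gives $\|\lambda-\lambda'\|_j\le C\theta^{-j}r$. Hence $|\lambda-\lambda'|\le C\Lambda^jr$ at every node $j$ steps below $\nu$. The derivatives of $A$ along the two trajectories differ there by at most
\[
C\min\{1,\Lambda^jr\}\le C(\Lambda^jr)^\beta .
\]
This includes the case $j\ge h$, in which $\Lambda^jr\ge1$. Apply Lemma \ref{lem:decay} to the two adjoint equations. By (\ref{bounds}), the error term satisfies $\|e\|_j\le C(\Lambda^jr)^\beta$. If $\theta\Lambda^\beta<1$, the adjoints therefore differ by at most $Cr^\beta$ at $\nu$ and its successors. Finally, $\partial_xV_\nu=-p_\nu-H_x(\nu)$ by (\ref{dual}).
\end{proof}

Given a starting node $\nu$, a value $x$ and a control, we write $\Phi_\mu=P(\mu|\nu)k_\mu$. The next lemma is a bounded distortion argument. It shows that $\Phi_\mu$ measures the effect of a full change of the control at $\mu$.

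\begin{lemma}\label{lem:flip}
Let $\mu\succeq\nu$ be nodes of $\B$, with $\mu$ different from the root, and let the control be ordinary. Every change of the control at $\mu$ moves $V_\nu(x;\cdot)$ by at most $C_1|\Phi_\mu|$. Some change to a point of $U$ moves it by at least $|\Phi_\mu|/C_1$. Here $C_1\ge1$ is a constant.
\end{lemma}

\begin{proof}
Let $\nu=\mu_0,\dots,\mu_h=\mu$ be the path from $\nu$ to $\mu$. By uniqueness for (\ref{adj}), $k_\mu=\prod_{j<h}r_j$, where $r_j$ is the value of $k$ at $\mu_{j+1}$ for the adjoint started at $\mu_j$.

Replace the control at $\mu$ by any probability on $U$. By Lemma \ref{lem:decay}, $X_{\mu_j}$ moves by at most
\[
CP(\mu_j|\nu)^{-1/2}\,\theta^{h-j}P(\mu|\nu)^{1/2}\le C\theta^{h-j}.
\]
By Lemma \ref{lem:holder}, $r_j$ moves by at most $C\theta^{\beta(h-j)}$. These bounds are summable and always $|r_j|\ge c$. Hence $|k_\mu|$ changes by a factor that is bounded above and below.

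By (\ref{dual}), the derivative of $V_\nu$ along the segment of relaxed controls from $v$ to $v'$ at $\mu$ is $-P(\mu|\nu)[H(\mu,v')-H(\mu,v)]$. By (\ref{bounds}) its modulus is at most $C|\Phi_\mu|$. For the pair $v_\mu,v'_\mu$ its modulus is at least $|\Phi_\mu|/C$, and so its sign is constant. The values of $V_\nu$ for $v_\mu$ and $v_\mu'$ thus differ by at least $|\Phi_\mu|/C$. One of them differs from the original value by at least half of this.
\end{proof}

We next show that late changes on different branches nearly add up.

\begin{lemma}\label{lem:add}
Let $u$ and $\tilde u$ agree at the nodes fewer than $h$ steps below $\nu$, and let $1\le\ell\le h$ be at most the number of steps from $\nu$ to the horizon. For the nodes $a$ that are $\ell$ steps below $\nu$, put $w_a=V_a(X_a;\tilde u)-V_a(X_a;u)$, where $X$ and $\Phi$ belong to $u$. Then
\[
V_\nu(x;\tilde u)-V_\nu(x;u)=\sum_a\tilde\Phi_aw_a,\qquad|\tilde\Phi_a-\Phi_a|\le C_\ell\theta^{\beta h}.
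\]
Moreover, $V_\nu$ and all the $X_a$ move by at most $C_\ell\max_a|w_a|$.
\end{lemma}

\begin{proof}
On the first $\ell$ steps, the difference of the two trajectories solves a linear system whose coefficients are averages of the derivative of $A$. At a node $a$ it satisfies
\[
\tilde V_a-V_a=g_a(\tilde X_a-X_a)+w_a,
\]
where $g_a\in[\alpha,C]$ is an average of $\partial_xV_a(\cdot\,;\tilde u)$. This is a monotone linear system with horizon $\ell$ and forcing $(w_a)$. Lemma \ref{lem:decay} gives the last statement, and linearity defines $\tilde\Phi_a$.

On these steps the trajectories differ by at most $C_\ell\theta^h$. By Assumption \ref{as:reg} and Lemma \ref{lem:holder}, the coefficients of the linear system are within $C_\ell\theta^{\beta h}$ of those of the linearization along $u$. Both systems have inverses bounded by $C_\ell$, so their solution operators differ by at most $C_\ell\theta^{\beta h}$. In the linearization, $w_a$ acts as a constant added to $f$ at $a$. By (\ref{dual}), its effect on $V_\nu$ is $\Phi_aw_a$.
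\end{proof}

\begin{lemma}\label{lem:chain}
For each $K\ge1$ there are $\eps_K,C_K>0$ with the following property. Let $\nu\in\B$ have time $1$, let $u$ be ordinary, let $x\in\R$, and let $C_K\theta^T\le\eps\le\eps_K$. Then there are ordinary controls $u=u^0,u^1,\dots,u^J$ such that:
\begin{enumerate}
\item[(i)] consecutive controls differ at one node, which lies at least $\log\eps/\log(c\pi_0)$ steps below $\nu$;
\item[(ii)] the numbers $D_j=V_\nu(x;u^j)-V_\nu(x;u)$ satisfy
\[
|D_{j+1}-D_j|\le\eps,\qquad|D_j|\le(K+1)\eps,\qquad|D_J|\ge K\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_3=c\pi_0/(2C_1^2)$ and choose $\ell$ with $2^{\ell-1}c_3\ge K+1$. Let $a$ be one of the $2^\ell$ nodes of $\B$ that are $\ell$ steps below $\nu$. Follow a path in $\B$ from $a$ to the first node $\mu$ with $|\Phi_\mu|\le\eps/(2C_1)$. By (\ref{bounds}), this node exists if $C_K$ is large. Each step in $\B$ multiplies $|\Phi|$ by at least $c\pi_0$. So $\mu$ is as deep as (i) requires, and if $\eps_K$ is small, then $\mu\ne a$ and $|\Phi_\mu|\ge c\pi_0\eps/(2C_1)$.

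For the adjoint started at $a$, the weight of $\mu$ is $\Phi_\mu/\Phi_a$. Lemma \ref{lem:flip} therefore gives a change at $\mu$ whose effect $w_a$ on $V_a(X_a;\cdot)$ satisfies
\[
c_3\eps\le|\Phi_aw_a|\le\eps/2,\qquad|w_a|\le C_\ell\eps .
\]
For at least half of the nodes $a$, the numbers $\Phi_aw_a$ have the same sign. Make the corresponding changes one after another. By Lemma \ref{lem:add}, if $\eps_K$ is small, each $D_j$ is within $\eps/4$ of the corresponding partial sum of the $\Phi_aw_a$. Thus the increments are at most $\eps$ and $|D_j|$ eventually reaches $K\eps$. We stop the first time it does.
\end{proof}

A \emph{gap} of $\cR_T$ is a bounded component of $\R\setminus\cR_T$.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be scalar and let Assumptions \ref{as:reg}, \ref{as:mon} and \ref{as:branch} hold. There are $t_0$, $C_0$ and $c_0>0$, independent of $T$, such that no gap longer than $C_0\theta^T$ separates the values $Y_0$ of two ordinary controls that agree before time $t_0$.

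Consequently, for $T\ge t_0$, the set $\cR_T$ is contained in a union of at most $|U|^{d^{t_0}}$ intervals, each of length at least $c_0$, and every point of this union is within $C_0\theta^T$ of $\cR_T$.
\end{theorem}

\begin{proof}
A \emph{switch} is an ordered pair $(u,u')$ of ordinary controls that differ at exactly one node, other than the root. Let $a$ be the node of time $1$ on the path to that node. The \emph{size} of the switch is $|V_a(X_a;u')-V_a(X_a;u)|$, with $X$ belonging to $u$. By Lemma \ref{lem:add} with $\ell=h=1$, a switch of size $\eps$ moves $Y_0$ and all values of $X_1$ by at most $C_2\eps$, where $C_2\ge1$. Put
\[
K=\frac{16C_2}{c\pi_0},\qquad C_0=4C_2C_K .
\]

Fix a gap longer than $C_0\theta^T$ and suppose that some switch crosses it. Let $(u,u')$ be a crossing switch of least size $\eps$. Then $\eps/4\ge C_K\theta^T$. We claim that $\eps$ is at least a constant $\eps_0>0$. Suppose that $\eps$ is small. The terms $o(\cdot)$ below refer to $\eps\to0$ and are uniform in $T$ and in the controls.

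Since $\B$ has two nodes of time $1$, the controls $u$ and $u'$ agree on the subtree of one of them, say $\nu$. Let $x$ be the value of $X_\nu$ under $u$. Apply Lemma \ref{lem:chain} with $\eps/4$ in place of $\eps$, and put $D_j(\cdot)=V_\nu(\cdot\,;u^j)-V_\nu(\cdot\,;u)$. By Lemma \ref{lem:holder}, these functions have Lipschitz constants $o(1)$. The same chain of changes can be applied to $u'$, and it produces the same functions $D_j$.

Start the chain from either $u$ or $u'$. Initially $X_\nu$ is within $C_2\eps$ of $x$. By Lemma \ref{lem:add} and the bound on $D_j(x)$, it stays within $C\eps$ of $x$. Hence every step of the chain is a switch of size at most $\eps/4+o(\eps)<\eps$. By minimality, no step crosses the gap.

On the other hand, Lemma \ref{lem:add} at the root shows that the whole chain moves $Y_0$ by
\[
\big(P(\nu)k_\nu+o(1)\big)\big(D_J(x)+o(\eps)\big),
\]
where $k$ is the adjoint started at the root for the starting control. We have $|k_\nu|\ge c$ on the connected set of relaxed controls, so the sign of this displacement is the same for $u$ and $u'$. Its modulus is at least
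\[
\frac{c\pi_0}{2}\cdot\frac{K\eps}{8}=C_2\eps\ge|Y_0(u)-Y_0(u')| .
\]
For one of the two starting controls, the displacement points towards the gap, and so the chain ends on the other side of it. This contradiction proves the claim.

By Lemma \ref{lem:decay}, a switch at time $t$ has size at most $C\theta^t$. Choose $t_0\ge1$ with $C\theta^{t_0}<\eps_0$. Then no switch at a time $t\ge t_0$ crosses the gap, and the first statement follows.

For each choice of the decisions before $t_0$, take the smallest interval containing the values $Y_0$ of all its ordinary continuations. It meets no gap longer than $C_0\theta^T$. By Lemma \ref{lem:flip}, its length is at least $(c\pi_0)^{t_0}/C_1$. Since there are fewer than $d^{t_0}$ nodes before time $t_0$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:mp2}
In the setting of Theorem \ref{thm:main}, suppose that the control enters only through an additive term $f^1(t,v)$ of $f$. Suppose also that, for the adjoint started at the root, $k$ has no zeros under any relaxed control. Let $\gamma'$ be $L_\gamma$-Lipschitz, and let $\bar u$ minimize $\gamma(Y_0)$ among ordinary controls. Put $\eta=\gamma'(Y_0(\bar u))$. Then either $|\eta|\le L_\gamma C_0\theta^T$, or the adjoint started from $\eta$ satisfies
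\[
H(\nu,\bar u_\nu)=\max_{v\in U}H(\nu,v)\qquad\text{at every node of time }t\ge t_0 .
\]
\end{theorem}

\begin{proof}
Suppose that $\eta<-L_\gamma C_0\theta^T$, the other sign being symmetric, and put $\bar y=Y_0(\bar u)$. Then $\gamma<\gamma(\bar y)$ on $(\bar y,\bar y+2C_0\theta^T]$. So $\bar y$ is the maximum of $\cR_T$ or the left end of a gap longer than $C_0\theta^T$. By Theorem \ref{thm:main}, no change at a node $\nu$ of time $t\ge t_0$ increases $Y_0$.

Let $k$ start from $1$. By (\ref{dual}), and because $k_\nu$ has constant sign, replacing $\bar u_\nu$ by $v$ changes $Y_0$ by an amount with the sign of $k_\nu[f^1(t,v)-f^1(t,\bar u_\nu)]$. This quantity is therefore nonpositive. Multiplied by $-\eta>0$, it equals $H(\nu,v)-H(\nu,\bar u_\nu)$.
\end{proof}

\begin{remark}\label{rem:ex}
Let $U\subset\R$ have at least two points, and consider coefficients
\[
b=b(t,x,y),\qquad\sigma=\sigma^0(t,x)-sz,\qquad f=f^0(t,x,y)+u,
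\]
satisfying Assumptions \ref{as:reg} and \ref{as:mon}, where $s>0$ and $|1+f_y|$ is bounded away from zero. Put $g=\partial_xV$ at time $t+1$, so that $p_t+q_t\xi_{t+1}=-gk_{t+1}$. Solving (\ref{adj}) gives
\[
k_{t+1}=\frac{(1+f_y)\,k_t}{(1+sg)\,\E\big[(1-b_yg)/(1+sg)\,\big|\,\cF_t\big]} .
\]
Since $b_y<0$ and $\alpha\le g\le C$, the hypotheses of Theorems \ref{thm:main} and \ref{thm:mp2} on the system hold. Neither the coupling nor the nonlinearity has to be small.
\end{remark}

\begin{remark}
One successor is not enough in Assumptions \ref{as:lin} and \ref{as:branch}. Take a fair coin $\xi=\pm1$, $U=\{0,1\}$, $0<\rho<1/4$ and the monotone coefficients
\[
f=x+(\rho-1)y+\rho z+u,\qquad b=(\rho-1)x-y,\qquad\sigma=\rho x-z .
\]
At the two successors, $X_\pm=\rho(1\pm1)x-V_\pm$, and $V=x+\rho V_++u$ for $0<t<T$. So $Y_0$ depends on only two decisions of each time $t\ge1$, with coefficients at most $\rho^{t-1}$. For every $j$ and $T$, the set $\cR_T$ is covered by $4^j$ intervals of length $C\rho^j$, and their total length tends to zero as $j\to\infty$.
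\end{remark}

\begin{remark}
Suppose that the coefficients are given for all times, that $A(t,0,v)$ is bounded, that $y_T=0$, and that the hypotheses hold for every $T$ with the same constants. For monotone systems, Lemma \ref{lem:decay} gives $\|\lambda\|_j\le C$. It then shows that passing from horizon $T$ to $T+1$ moves $Y_0(u)$ by at most $C\theta^T$. The same bound is evident in Remark \ref{rem:kalman}. In these cases $Y_0(u)$ converges uniformly, and the set $\cR_\infty$ of values attained exactly on the infinite horizon is the Hausdorff limit of $\cR_T$. Under Theorem \ref{thm:lin}, $\cR_\infty$ is the closure of its interior. Under Theorem \ref{thm:main}, it is a finite union of intervals.
\end{remark}

\section{The short gaps for a discounted expectation}

Let the noise be i.i.d. with probabilities $P^1,\dots,P^d$. Consider the backward equation with $f=(\rho-1)y+u$, $0<\rho<1$, $y_T=0$ and $U=\{0,1\}$. Then
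\[
Y_0=\E\sum_{t=1}^T\rho^{t-1}u_t .
\]
Put $a_i=\rho P^i$. The number $\rho Y_0$ is the sum of the \emph{weights} $\rho^tP(\nu)$ of the nodes of times $1\le t\le T$ at which $u=1$. Each weight is a monomial $a^\chi$, and we call the nodes with the same exponent $\chi$ a \emph{class}. For an interval $I$, put
\[
g_T(I)=\sup_{y\in I}\operatorname{dist}(y,\cR_T).
\]

We use Kakeya's criterion \cite{kak}: if each term of a positive, nonincreasing, summable sequence is at most the sum of the later terms, then its subsums fill the interval from $0$ to the total sum.

\begin{lemma}\label{lem:kak}
There is $\eps_0>0$ with the following property. Remove at most half of the nodes of each class of the infinite tree. Then the subsums of the remaining weights not exceeding $\eps_0$ fill the interval from $0$ to their total.
\end{lemma}

\begin{proof}
Consider the nodes at which the weight first falls below $\eps$. Their weights are at least $\eps\min_ia_i$, and their number tends to infinity as $\eps\to0$. So for $\eps\le\eps_0$, the weights smaller than $\eps$ sum to at least $2\eps$. After the removal they sum to at least $\eps$, and Kakeya's criterion applies.
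\end{proof}

Let $\Sigma_0$ be the sum of all weights not exceeding $\eps_0$. By the lemma, $\rho\cR_\infty$ is the union of the intervals $s+[0,\Sigma_0]$, where $s$ runs over the finitely many subsums of the larger weights. Let $\mathcal O$ be the union of the open intervals $\rho^{-1}(s+(0,\Sigma_0))$. It contains all but finitely many points of $\cR_\infty$.

\begin{theorem}\label{thm:arith}
Let $I\subset\mathcal O$ be a compact interval of positive length. If $\rho,P^1,\dots,P^d$ are all algebraic, then $g_T(I)\ge e^{-CT}$ for all large $T$, with $C$ depending on these numbers. If one of them is transcendental, then $g_T(I)^{1/T}\to0$.
\end{theorem}

\begin{proof}
The difference of two points of $\rho\cR_T$ is the value at $(a_1,\dots,a_d)$ of an integer polynomial of degree at most $T$, whose coefficients have absolute sum at most $d^{T+1}$. In the algebraic case, Liouville's inequality shows that such a value is either zero or at least $e^{-CT}$ in modulus. This proves the first statement.

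In the other case some $a_i$ is transcendental, since $\rho=\sum a_i$ and $P^i=a_i/\rho$. Assume it is $a_1$. Put $h=\lfloor T/2\rfloor$, let $\chi$ be the most probable class of time $h$, and let $N$ be its size. Its probability is at least $(h+1)^{-d}$. Hence
\begin{equation}\label{class}
Na^\chi\ge\rho^h(h+1)^{-d},\qquad N\ge(h+1)^{-d}(\max_iP^i)^{-h}.
\end{equation}
In particular, there is $c_4\in(0,1)$ with $4^{c_4h}\le\sqrt N$ for large $T$.

Each of the classes $\chi+je_1$, $0\le j\le h$, has at least $N$ nodes and time at most $T$. Reserve $2\lfloor N/4\rfloor$ nodes in each, and set $u=1$ at half of them. By changing the reserved decisions we can add $a^\chi R(a_1)$ to $\rho Y_0$, for any integer polynomial $R$ of degree at most $h$ with coefficients bounded by $\lfloor N/4\rfloor$.

The total reserved weight tends to zero and $I$ is a compact subset of $\mathcal O$. By Lemma \ref{lem:kak}, for large $T$ every $y\in I$ is attained exactly on the infinite horizon by a choice of the unreserved decisions. Truncation at $T$ lowers $\rho Y_0$ by an amount $a^\chi z$ with $0\le a^\chi z\le\rho^{T+1}/(1-\rho)$. By (\ref{class}), $z=o(N)$ uniformly in $y$. It remains to approximate $z$ by $R(a_1)$.

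Fix $D\ge2$. Apply the pigeonhole principle to the polynomials of degree at most $D$ with coefficients in $\{0,\dots,2^D\}$. It gives a nonzero integer polynomial $Q$ of degree at most $D$, whose coefficients have absolute sum at most $4^D$, such that
\[
0<\vartheta:=Q(a_1)\le(D+1)2^{-D^2}.
\]
The strict inequality holds because $a_1$ is transcendental. Let $J=\lfloor c_4h/D\rfloor$. The greedy expansion gives integers $0\le m_j\le1/\vartheta$ with
\[
\Big|z-\lfloor z\rfloor-\sum_{j=1}^Jm_j\vartheta^j\Big|\le\vartheta^J .
\]
The polynomial $R=\lfloor z\rfloor+\sum_{j\le J}m_jQ^j$ has degree at most $h$. Its coefficients are bounded by $z+2\vartheta^{-1}4^{DJ}=o(N)$, so it is available for large $T$. Therefore $g_T(I)\le\vartheta^J/\rho$ and
\[
\limsup_{T\to\infty}\frac{\log g_T(I)}{T}\le\frac{c_4}{2D}\big(\log(D+1)-D^2\log2\big).
\]
Letting $D\to\infty$ completes the proof.
\end{proof}

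\begin{remark}
Without noise there are only $2^T$ values, so superexponential accuracy is impossible. The present example also shows that long gaps do occur, and that the Hamiltonian need not be maximized at the early nodes. For a fair coin and $\rho<1/3$, the interval $(\rho/(1-\rho),1/2)$ is a gap of $\cR_\infty$. If $y$ lies in it near its left end, then for large $T$ the minimizer of $(Y_0-y)^2$ has $u_1=0$ and $u_t=1$ for $t\ge2$. The Hamiltonian is maximized only by the value $1$ at every time $t\ge1$.
\end{remark}

\end{document}
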